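# Unbiased Noise Selects the Best Equilibrium of a Generic Game, Stable or Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far players can steer discounted exponential weights by adding zero-mean noise to their own gradient feedback. We give one explicit noise rule that is bounded, memoryless, uncoupled, and of arbitrarily small variance. Our results concern real-analytic games on products of simplices, with exact feedback, under two nondegeneracy conditions that almost every finite game satisfies. First, play converges almost surely to a rest point of the algorithm (a logit equilibrium, in finite games), even if every rest point is unstable. Second, after adding a payoff-dependent noise term with inverse temperature $\beta$, each rest point is visited with frequency proportional to $e^{\beta W}$, up to polynomial factors in $\beta$. Here $W$ is the social welfare, and stability plays no role. Third, under a game-independent cooling schedule, the fraction of time spent away from the welfare-maximizing rest points vanishes at a polynomial rate. In almost every finite game, and for almost every small discount rate, play is thus steered close to the best Nash equilibrium, whether pure or mixed.

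## 1 Introduction

*Can the noise in a learning process be designed so that play settles at an equilibrium?*
*Can it be designed so that this equilibrium is the best one?*

Azizian, Cauvin, Iutzeler, Malick & Mertikopoulos [3] recently showed that discounted exponential weights with noisy feedback obeys a Boltzmann–Gibbs law, whose energies depend on both the game and the noise. In potential games, they used this dependence to design Gaussian noise that selects the potential maximizer. They left open the extension of such steering to general games.

There are two obstacles. A general game has no potential, and its welfare is a sum of terms that no single player observes. More seriously, the desired outcome may be unstable. In Jordan's matching pennies with a small discount rate, the only equilibrium is unstable. In the game of Chicken (Example 1 below), the best equilibrium is a saddle. Under the hypotheses of [3], unstable outcomes are avoided for every fixed noise law as the learning rate vanishes. This suggests that noise can only choose among the attractors of the noiseless algorithm.

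We show that it can choose among all equilibria.

**Our contributions.** We construct a noise rule that leaves every player's expected update unchanged. Each player uses only her current score, gradient and payoff, together with fixed labels. She stores nothing else and sends no messages. The following holds for analytic games with exact feedback, under the generic Assumptions 1 and 2, at any fixed learning rate $\eta\le1/\lambda$, where $\lambda$ is the discount rate.

1. **Convergence.** From every initial condition, play converges almost surely to an equilibrium (Theorem 1).
2. **A Boltzmann–Gibbs law for welfare.** With one more noise term, the energy of each equilibrium, stable or not, is minus its welfare. The law holds at all horizons $n\ge e^{3N\beta}$, where $N$ is the number of players (Theorem 2).
3. **Selection of the best equilibrium.** Under logarithmic cooling, play almost surely stays near the best equilibria in all but a polynomially small fraction of rounds (Theorem 3).

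At a fixed temperature, selection also survives small feedback errors (Theorem 4). Conversely, equilibria are the only points at which bounded unbiased noise can concentrate play (Proposition 2). No such scheme, even a centralized one, can therefore select a better action profile.

Two limitations should be kept in mind. In non-concave games, "equilibrium" means a first-order equilibrium of the regularized game. Our constants also depend on the game and on the algorithm's parameters, so we make no claim of computational efficiency.

**Related work.** Persistent noise is known to drive learning away from unstable points [7, 22] and, under further conditions, toward attractors [3, 4]. A designer who knows the dynamics can change the outcome through state-dependent noise [5, 8, 16]. Here, one rule must work without knowledge of the game. The closest results of this kind are those of Blume [6] and of [3, Section 4.3], both for potential games.

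A second line of work circumvents the impossibility theorem of Hart & Mas-Colell [14] by changing the learning rule. Regret testing approaches Nash equilibrium using test periods and stored statistics [10, 11]. Unequal timescales [19] and derivative action [24] stabilize some mixed equilibria. Rules with moods and benchmarks select the best *pure* equilibrium [23] or the best pure profile [20]. Kiremitci et al. [18] select optimal approximate equilibria using broadcast bits. We are not aware of an earlier result that selects among all mixed equilibria without extra memory, communication, or a change of the mean dynamics.

Several ingredients have clear antecedents. Stabilization by multiplicative noise is classical [2, 17], and steps of both signs are used for min-max problems in [25]. Our use of principal minors is a stochastic version of the Fisher–Fuller theorem [9]. Unbiased rounding is standard in gradient compression [1]. The maximality argument in Proposition 4 adapts one of Yongacoglu et al. [26]. Adding payoffs through products of probabilities goes back to [20, 23], and our cascade of scales resembles kinetic proofreading [15]. Logarithmic cooling comes from simulated annealing [12].

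## 2 Problem setup and standing assumptions

**2.1. Games.** Each player $i\in\{1,\dots,N\}$ chooses an action in a product of simplices $\mathcal X_i$ of positive dimension. Her payoff $u_i\colon\mathcal X\to[0,1]$ is real-analytic near $\mathcal X=\prod_i\mathcal X_i$. This covers finite games and episodic Markov games. The *welfare* is $W=\sum_iu_i$.

As in [3], we fix a reference action in each simplex and give it score zero. We label the remaining actions $k=1,\dots,d$. A score vector $z\in\mathbb R^d$ determines a profile $x=Q(z)$ by applying the softmax map in each simplex. The map $Q$ is a diffeomorphism onto the relative interior of $\mathcal X$.

If $k$ labels action $\alpha$ of player $i$, with reference action $\hat\alpha$, we set

$$g_k(z)=\partial_{x_{i\alpha}}u_i(Q(z))-\partial_{x_{i\hat\alpha}}u_i(Q(z)).$$

We scale payoffs so that $|g_k|\le1$, which is automatic in finite games.

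**2.2. The learning process.** Fix $\lambda>0$ and $\eta\in(0,1/\lambda]$. The *residual* is $F(z)=g(z)-\lambda z$. Discounted exponential weights with injected noise $U_n$ is the recursion

$$z_{n+1}=z_n+\eta\,(F(z_n)+U_n),\qquad x_n=Q(z_n).\tag{REW}$$

The noise is *unbiased* if its conditional mean given the past is zero. The mean occupation measure is $\pi_n(\mathcal B)=\frac1n\sum_{t<n}\mathbb P(x_t\in\mathcal B)$.

An *equilibrium* is a zero $e$ of $F$, which we identify with $Q(e)$. In finite games, these are the logit equilibria [21]. We write $\mathcal E$ for the set of equilibria, $W^*=\max_{\mathcal E}W$, and $\mathcal E^*$ for the set of maximizers.

**2.3. Assumptions.** Both assumptions concern the Jacobian $DF$ at equilibria.

**Assumption 1.** For every $e\in\mathcal E$, all leading principal minors of $DF(e)$ are nonzero.

**Assumption 2.** For every $e\in\mathcal E$, the matrix $DF(e)$ is irreducible. That is, the graph with an edge $j\to k$ whenever $\partial_jF_k(e)\ne0$ is strongly connected.

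The first implies that the compact set $\mathcal E$ is finite. The second is a local form of the interdependence condition of [20, 23]. Neither asks for stability.

**Proposition 1.** *Fix $\lambda>0$.*

*(a) In any analytic game, add $\theta_kx_k$ to the payoff of the owner of action $k$, for each $k$. Then Assumption 1 holds for almost every $\theta\in\mathbb R^d$. So does Assumption 2, provided the graph with edges $j\to k$ for $\partial_jF_k\not\equiv0$ is strongly connected.*

*(b) Among finite games of a given size with $N\ge2$, both assumptions hold outside a closed null set.*

## 3 Noise shaping

Our approach has three steps:

- Small symmetric steps make every equilibrium stochastically attracting.
- Rare exploratory steps bring the process near an equilibrium.
- A relay of kicks makes the escape rate from each equilibrium a product of one factor per player.

**3.1. The rule.** Fix $\sigma\in(0,1/2]$. Let

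$$\ell(r)=2+\log^+(1/r),\qquad s_k=\min\{1,|F_k(z)|/\sigma\}.$$

In each round, the owner of coordinate $k$ replaces $F_k$ by a sum of independent terms. Each term *fires* with the probability below and is zero otherwise.

| Term | Probability | Value |
|---|---|---|
| Rounding | $s_k$ | $F_k/s_k$ |
| Exploration | $\sigma^2s_k$ | uniform on $[-4,4]$ |
| Probe | $\ell(s_k)^{-6k}$ | $\pm\sigma s_k/\ell(s_k)$, with a fair sign |

All three terms vanish when $F_k=0$. We call this the *basic rule* and denote its transition kernel by $P$.

The *rule at inverse temperature $\beta\ge1$* has one more independent term per player. Let $\delta_i=e^{-6\beta(N-i)}$, and fix one coordinate $k_i$ of player $i$. Her *relay* adds a uniform variable on $[-\delta_i,\delta_i]$ to that coordinate's sum, with probability

$$\sigma^2e^{-\beta(1+u_i(x))}\min\{1,|F_{k_i}(z)|/\delta_{i-1}\}.\tag{1}$$

For $i=1$, the minimum is replaced by $1$. We denote the resulting kernel by $P_\beta$.

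Under either rule, the sum equals $F_k+U_k$, where

$$\mathbb E\,U_k=0,\qquad|U_k|\le6,\qquad\mathbb E\,U_k^2\le6\sigma^2.$$

The law of the step is weakly continuous in $F$ and in the payoffs, so both kernels are Feller. Every cube $\mathcal K=[-R,R]^d$ with $R\ge8/\lambda$ is invariant. We fix one and take $z_0\in\mathcal K$.

Throughout, $c,C>0$ are constants that may change from line to line. They may depend on the game, on $\eta,\lambda,\sigma,\mathcal K$, and on a tolerance $\delta$ when one is fixed. They never depend on $\beta$, $n$ or $z_0$.

**3.2. What unbiased noise preserves.** Unbiasedness restricts the possible outcomes and protects each player individually.

**Proposition 2.**

*(a) Under any bounded unbiased noise, $\frac1n\sum_{t<n}\mathbb E\,F(z_t)\to0$. Hence, if uniformly bounded unbiased noises produce limits of $\pi_n$ arbitrarily close to the point mass at $x$, then $x$ is an equilibrium.*

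*(b) In a finite game, suppose that player $i$ has $A$ actions, starts from zero scores, and follows either rule. Against arbitrary opponents, and for each action $\alpha$,*

$$\frac1n\sum_{t<n}\mathbb E\,[u_i(\alpha;x_{-i,t})-u_i(x_t)]\le\lambda\log A+98\eta+\frac{\log A}{\eta n}.$$

**3.3. Stability and accessibility.** Consider first a single coordinate near a zero of $F$. A probe multiplies the distance to the zero by $1\pm\gamma$ for some small $\gamma$. This lowers the expected square root of the distance, whatever the sign of $F'$. The drift could undo this gain, but rounding postpones the drift to rare rounds.

With $d$ coordinates, the firing rates separate as the residuals shrink. Coordinates $1,\dots,k-1$ then settle between the moves of coordinate $k$. The latter faces a scalar problem whose slope is the $k$-th pivot of $DF(e)$. The next proposition is the rigorous form of this picture. We write $\psi_m(r)=r^{1/2}\ell(r)^m$, with $\psi_m(0)=0$.

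**Proposition 3.** *Under Assumption 1, there are $v\in(0,1)$ and functions $V_e\colon\mathbb R^d\to[0,v]$, for $e\in\mathcal E$, with the following properties. The sets $\mathcal B_e=\{V_e<v\}$ are disjoint and have diameter less than $1$. Moreover, with $r=|z-e|$:*

1. *$V_e(e)=0$, and $V_e(z)\ge c\sqrt r$ on $\mathcal B_e$.*
2. *$|V_e(z)-V_e(z')|\le C\psi_{3d}(|z-z'|)$ for all $z,z'$.*
3. *$PV_e(z)\le V_e(z)-c\,\psi_{-3d-2}(r)\mathbb 1_{\mathcal B_e}(z)$ for all $z$.*

For the global picture, say that $z$ *leads to* $z'$ if every neighborhood of $z'$ has positive $P^t(z,\cdot)$-measure for some $t\ge0$. Let $\mathcal K_0=[-2/\lambda,2/\lambda]^d$, which contains $\mathcal E$ in its interior.

**Proposition 4.** *Every point leads to an equilibrium. Under Assumptions 1 and 2, every point outside $\mathcal E$ leads to every point of $\mathcal K_0$.*

## 4 Long-run analysis and main results

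**4.1. Convergence.** Propositions 3 and 4 together rule out cycles and chaos.

**Theorem 1.** *Under Assumption 1 and the basic rule, $x_n$ converges almost surely to an equilibrium, and*

$$\mathbb E\operatorname{dist}(x_n,\mathcal E)\le C\exp\big(-c\,n^{1/(6d+3)}\big).$$

*If Assumption 2 also holds and $z_0\notin\mathcal E$, every equilibrium is the limit with positive probability.*

**4.2. The Boltzmann–Gibbs law.** The relay allows the process to leave an equilibrium. Player 1 creates a disturbance of size $\delta_1$. While it lasts, player 2 may amplify it to size $\delta_2$, and so on up to $\delta_N=1$. The probes erase unfinished cascades. An escape thus needs one contribution from each player, and its rate is about $\prod_ie^{-\beta(1+u_i)}=e^{-\beta(N+W)}$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $\mathcal U_e\subseteq\mathcal X$ be the $\delta$-neighborhood of $e\in\mathcal E$, where $\delta>0$ is smaller than the distance between any two equilibria. There are $C,\beta_0$ such that, for all $\beta\ge\beta_0$, $n\ge e^{3N\beta}$ and $e\in\mathcal E$, the rule at inverse temperature $\beta$ satisfies*

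$$\beta^{-C}e^{-\beta(W^*-W(e))}\le\pi_n(\mathcal U_e)\le\beta^{C}e^{-\beta(W^*-W(e))}.\tag{BG}$$

*Moreover, $\pi_n(\mathcal X\setminus\bigcup_e\mathcal U_e)\le\beta^Ce^{-\beta(N+W^*)}$.*

The energies in (BG) involve neither the basins of attraction nor the transition costs between equilibria.

*Remark 1.* The proof uses the payoffs in (1) only as Lipschitz functions with values in $[0,1]$. Substituting other such functions $f_i$ gives (BG) with $\sum_if_i$ in place of $W$.

**4.3. Selection.** The horizon in Theorem 2 depends only on $N$ and $\beta$, so a single schedule serves all $N$-player games. The *cooled rule* runs in stages $j=1,2,\dots$, using $\beta=j$ for $\lceil e^{3Nj}\rceil$ rounds. It requires the players to know the round number.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $\Delta=W^*-\max_{\mathcal E\setminus\mathcal E^*}W$, with $\Delta=N$ if $\mathcal E=\mathcal E^*$. Under the cooled rule, for every $\delta>0$, almost surely,*

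$$\frac1n\,\#\{t<n:\operatorname{dist}(x_t,\mathcal E^*)\ge\delta\}=O\big(n^{-\Delta/(3N)}(\log n)^C\big).$$

For a fixed accuracy, exact feedback is unnecessary.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and let $\delta>0$. There are $\beta$ and $\varepsilon>0$ with the following property. Suppose that the rule at inverse temperature $\beta$ is run on residuals and payoffs with errors of size at most $\varepsilon$, chosen arbitrarily before each round's noise is drawn. Then*

$$\liminf_{n\to\infty}\pi_n\{x:\operatorname{dist}(x,\mathcal E^*)<\delta\}\ge1-\delta.$$

**4.4. An application: the best Nash equilibrium of a finite game.** Call a Nash equilibrium *regular* if unused actions are strictly worse and the indifference equations on its support have a nonsingular Jacobian. Harsanyi [13] proved that, in almost every finite game, all Nash equilibria are regular.

**Corollary 1.** *Consider finite games with $N\ge2$ players and at most $A$ actions each.*

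*(a) For almost every game, Theorems 1–4 apply for almost every $\lambda$. As $\lambda\to0$, every limit point of the selected equilibria is a welfare-maximizing Nash equilibrium.*

*(b) In an arbitrary game, fix $\lambda>0$ and $\varepsilon\in(0,1)$. Let each player privately replace $u_i$ by $(1-\varepsilon)u_i+\varepsilon\theta_i$, where $\theta_i$ is a payoff table with independent uniform entries in $[0,1]$. Almost surely, Theorems 1–4 apply to the perturbed game. The selected profiles are $(2\varepsilon+\lambda\log A)$-Nash equilibria of the original game. As $\varepsilon,\lambda\to0$, their welfare is at least that of any given regular Nash equilibrium, up to $o(1)$.*

In part (b), a player must observe the others' mixed strategies to evaluate her perturbation.

**Example 1** (Chicken)**.** Two players each yield or dare. Before dividing by $7$, the payoffs are $(6,6)$ if both yield, $(0,0)$ if both dare, and otherwise $7$ for daring and $2$ for yielding. The pure equilibria have welfare $9/7$. The mixed equilibrium, in which each player yields with probability $2/3$, has the higher welfare $4/3$.

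The matrix $DF$ has diagonal entries $-\lambda$ and off-diagonal entries $-\frac37x_j(1-x_j)$. At logit equilibria near the pure equilibria, the off-diagonal entries are exponentially small in $1/\lambda$. Near the mixed equilibrium, they tend to $-2/21$. So, for all small $\lambda$, both assumptions hold and the best equilibrium is a saddle of the mean dynamics. The cooled rule selects this saddle. ✦

## A The stochastic Lyapunov function

We use the following elementary facts about $\psi_m$, for the finitely many integers $m$ that occur. There is $r_0>0$ such that, on $(0,r_0]$, each $\psi_m$ is increasing and

$$\psi_m''(r)\le-\psi_m(r)/(5r^2).$$

Also, $r\le Cr'$ implies $\psi_m(r)\le C'\psi_m(r')$.

*Proof of Proposition 3.* Fix $e\in\mathcal E$. By Assumption 1, $DF(e)=LT$, where $L$ is lower triangular with unit diagonal and $T$ is upper triangular with $T_{kk}\ne0$. In the coordinates $w=T(z-e)$, we have $F=Lw+O(|w|^2)$. Define

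$$\phi_k(t)=\psi_{3k}(\min\{t,r_0\}),\qquad V(z)=\sum_k\phi_k(|w_k|).$$

Each $\phi_k$ is bounded, nondecreasing and concave, with $\phi_k(0)=0$. In particular, it is subadditive. We will show that, as $w\to0$,

$$PV-V\le-c\,\Gamma+o(\Gamma),\qquad\text{where }\Gamma=\max_k\psi_{-3k-2}(|w_k|).\tag{A.1}$$

**Step 1: Preliminary bounds.** We have $\Gamma\ge c\psi_{-3d-2}(|w|)$. Hence $|w|=o(\Gamma)$, and $\psi_m(|w|^2)=o(\Gamma)$ for every $m$. Set

$$M_0=|w|^2,\qquad M_k=\max\{M_0,|w_1|,\dots,|w_k|\}.$$

For small $w$, the triangular form of $L$ and the definition of $\Gamma$ give

$$|F_k-w_k|\le C_1M_{k-1},\qquad|F_k|\le CM_k,\qquad\psi_{-3k-2}(M_k)\le\Gamma.\tag{A.2}$$

The last bound also holds for $k=0$.

**Step 2: Reduction to probes.** Rounding and exploration fire with probability $O(|w|)$. Since $V$ is bounded, discarding them changes $PV$ by $o(\Gamma)$.

The probe moves $z_k$ by $\pm h_k$ with probability $p_k$. Up to constant factors,

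$$h_k\asymp|F_k|/\ell(|F_k|),\qquad p_k\asymp\ell(|F_k|)^{-6k}.$$

A move of $z_k$ affects only $w_1,\dots,w_k$. By subadditivity, which also covers simultaneous moves,

$$PV-V\le\sum_kD_k+\sum_{j<k}p_k\phi_j(|T_{jk}|h_k)+o(\Gamma),$$

where

$$D_k=p_k\Big[\tfrac12\phi_k(|w_k+T_{kk}h_k|)+\tfrac12\phi_k(|w_k-T_{kk}h_k|)-\phi_k(|w_k|)\Big].$$

**Step 3: Cross terms.** For $j<k$, we have $3j-6k\le-3k-3$. By (A.2),

$$p_k\phi_j(|T_{jk}|h_k)\le C\psi_{3j-6k}(|F_k|)\le C\psi_{-3k-3}(M_k)\le C\Gamma/\ell(M_k)=o(\Gamma).$$

**Step 4: Diagonal terms.** Call $k$ *dominant* if $|w_k|>2C_1M_{k-1}$.

If $k$ is not dominant, then $|F_k|\le CM_{k-1}$. Subadditivity and (A.2) give

$$D_k\le p_k\phi_k(|T_{kk}|h_k)\le C\psi_{-3k}(M_{k-1})\le C\Gamma/\ell(M_{k-1})=o(\Gamma).$$

If $k$ is dominant, then $|F_k|\asymp|w_k|$, so $h_k=o(|w_k|)$. Taylor's formula gives

$$D_k\le-c\,p_kh_k^2\,\frac{\psi_{3k}(|w_k|)}{|w_k|^2}\le-c\,\psi_{-3k-2}(|w_k|).$$

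For small $w\ne0$, an index $k$ attaining the maximum in $\Gamma$ must be dominant. Otherwise we would have

$$\Gamma\le C\psi_{-3k-2}(M_{k-1})\le C\Gamma/\ell(M_{k-1})^3<\Gamma.$$

This proves (A.1).

**Step 5: Truncation.** Let $V_e=\min\{V,v\}$. Choose $v$ so small that the sets $\mathcal B_e$ are disjoint, have diameter less than $1$, and lie where (A.1) gives $PV-V\le-c\Gamma$. Item 3 then holds on $\mathcal B_e$, because $V_e\le V$ with equality there. It holds elsewhere because $V_e\le v$. Item 1 follows from the definition of $V$, and item 2 from subadditivity. ∎

## B Accessibility and convergence

*Proof of Proposition 4.* The set of points to which $z$ leads is closed. Since $P$ is Feller, the relation is also transitive. Write $S(z)=\{k:F_k(z)\ne0\}$.

Suppose that $|z_k|\le2/\lambda$. If $k\in S(z)$, the rounding term has modulus at most $3$, so exploration puts all of $[-\eta,\eta]$ in the support of the increment of $z_k$. If $k\notin S(z)$, this increment is zero. In both cases, the coordinate can stay where it is.

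If $|z_k|>2/\lambda$, the noiseless step is in the support. It either reduces $|z_k|$ by at least $\eta$ or lands in $[-1/\lambda,1/\lambda]$. Since the coordinates move independently, every $z$ leads into $\mathcal K_0$. If $z\notin\mathcal K_0$, exploration in the last step allows infinitely many entry points. So, when $\mathcal E$ is finite, every $z\notin\mathcal E$ leads to a point of $\mathcal K_0\setminus\mathcal E$.

Among the points of $\mathcal K_0$ to which $z$ leads, choose $\bar z$ with $S=S(\bar z)$ of maximal cardinality. If $S=\varnothing$, then $\bar z$ is an equilibrium. Otherwise, set

$$\Sigma=\{y\in\mathcal K_0:y_k=\bar z_k\text{ for }k\notin S\},\qquad\Sigma^\circ=\{y\in\Sigma:S\subseteq S(y)\}.$$

The analytic function $\prod_{k\in S}F_k$ is nonzero at $\bar z$, so $\Sigma^\circ$ is dense in the box $\Sigma$. Each point of $\Sigma^\circ$ leads to all points of $\Sigma$ within sup-distance $\eta$. Hence $z$ leads to all of $\Sigma$.

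By maximality, each $F_k$ with $k\notin S$ vanishes on $\Sigma^\circ$, and therefore on $\Sigma$. Brouwer's theorem, applied to $y_S\mapsto g_S(y)/\lambda$, gives $e\in\Sigma$ with $F_S(e)=0$. This point is an equilibrium, which proves the first claim.

We also have $\partial_jF_k(e)=0$ for $j\in S$ and $k\notin S$. Under the hypotheses of the second claim, $S\ne\varnothing$. Irreducibility then forces $S=\{1,\dots,d\}$, so $\Sigma=\mathcal K_0$. ∎

*Proof of Theorem 1.* Let $V_*=\min_eV_e$. By Proposition 3, $V_*(z_n)$ is a supermartingale with values in $[0,v]$.

The functions $z\mapsto P^t(z,\{V_*<v/2\})$ are lower semicontinuous. By Proposition 4 and compactness, there are an integer $\tau\ge1$ and $p>0$ such that, for each $z\in\mathcal K$, one of these functions with $t\le\tau$ is at least $p$. Hence $P^\tau V_*\le v-pv/2$ on $\mathcal K$.

On $\mathcal B_e$, with $r=|z-e|$, we have

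$$P^\tau V_*\le V_*-c\psi_{-3d-2}(r),\qquad V_*\le C\psi_{3d}(r),\qquad\ell(r)\le C\ell(V_*).$$

Outside the sets $\mathcal B_e$, we have $V_*=v$. With $m=6d+2$, the two cases combine to give

$$P^\tau V_*\le V_*-c\,V_*/\ell(V_*)^m\quad\text{on }\mathcal K.$$

For every $t\ge0$ and $y\in[0,1]$, we have $y/\ell(y)^m\ge(y-e^{-t})/(t+2)^m$. Thus $b_j=\mathbb E\,V_*(z_{j\tau})$ satisfies

$$b_{j+1}-e^{-t}\le\big(1-c(t+2)^{-m}\big)(b_j-e^{-t}).$$

It follows that $b_j\le e^{-t}+\exp(-cj(t+2)^{-m})$. Take $t=j^{1/(m+1)}$. Since $\operatorname{dist}(z,\mathcal E)\le CV_*(z)$ on $\mathcal K$ and $Q$ is Lipschitz, the stated rate follows.

The definition of the rule gives

$$\mathbb E|z_{n+1}-z_n|\le C\,\mathbb E|F(z_n)|\le C\,\mathbb E\operatorname{dist}(z_n,\mathcal E).$$

The right side is summable. So the trajectory has finite length almost surely, and it converges to a point of $\mathcal E$.

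Finally, suppose that Assumption 2 holds and $z_0\notin\mathcal E$. The process reaches $\{V_e<v/2\}$ with positive probability. From there, the supermartingale $V_e(z_n)$ stays below $v$ forever with probability at least $1/2$. On that event, the limit is $e$. ∎

## C The long-run distribution

**C.1. Notation.** Throughout this appendix, $\beta$ is large. We write $a\lesssim b$ for $a\le\beta^Cb$, and $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$.

Let $\mu$ be the mean occupation measure of $z_0,\dots,z_{n-1}$ under $P_\beta$. By telescoping, every bounded $f\ge0$ satisfies

$$|\mu(P_\beta^tf)-\mu(f)|\le t\,\|f\|_\infty/n.\tag{C.1}$$

Fix $\rho\le\eta/3$ such that the closed ball of radius $4\rho$ around each $e$ lies in $\mathcal B_e\cap\mathcal K_0$. Let

$$\mathcal O=\{z\in\mathcal K:\operatorname{dist}(z,\mathcal E)\ge\rho\}.$$

For $e\in\mathcal E$, write $r=|z-e|$ and set

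$$a_e=\mu(r<\rho),\qquad b_e=\mu(r\mathbb 1_{\mathcal B_e}),\qquad q_e=e^{-\beta(N+W(e))}.$$

The next three lemmas compare $q_ea_e$ with $\mu(\mathcal O)$.

**C.2. Escape and return estimates.**

**Lemma C.1.** *For every $e\in\mathcal E$, we have $b_e\lesssim q_ea_e+1/n$.*

*Proof.* Set $m_0=a_e$ and

$$m_i=\mu\big(\min\{1,r/\delta_i\}\mathbb 1_{\mathcal B_e}\big),\qquad i=1,\dots,N.$$

Then $m_N=b_e$. We use the test functions $H_i=\log(1+V_e/\sqrt{\delta_i})$, which are bounded by $C\beta$.

By concavity and Proposition 3, on $\mathcal B_e$,

$$H_i-PH_i\ge\frac{c\,\psi_{-3d-2}(r)}{C\psi_{3d}(r)+\sqrt{\delta_i}}\gtrsim\min\{1,r/\delta_i\}.$$

For $r\ge\delta_i$, the last bound follows from $\ell(r)\le\ell(\delta_i)\le C\beta$. For $r<\delta_i$, the denominator is $\lesssim\sqrt{\delta_i}$, while $\psi_{-3d-2}(r)=r/\psi_{3d+2}(r)\gtrsim r/\sqrt{\delta_i}$.

A step of $P_\beta$ is a step of $P$ plus the relay terms. By item 2 of Proposition 3, relay $j$ increases $V_e$ by $\lesssim\sqrt{\delta_j}$. It therefore increases $H_i$ by $\lesssim\min\{1,\sqrt{\delta_j/\delta_i}\}$. Outside $\mathcal B_e$, the function $H_i$ is at its maximum, so $P_\beta H_i\le H_i$ there.

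Let $\kappa_j$ be the $\mu$-integral over $\mathcal B_e$ of the firing probability of relay $j$. Applying (C.1) to $H_i$ gives

$$m_i\lesssim\sum_j\kappa_j\min\big\{1,\sqrt{\delta_j/\delta_i}\big\}+1/n.\tag{C.2}$$

Put $\gamma_j=e^{-\beta(1+u_j(e))}\in[e^{-2\beta},e^{-\beta}]$, so that $q_e=\gamma_1\cdots\gamma_N$. Where $r\le1/\beta$, the exponential factor in (1) is at most $C\gamma_j$, and $|F|\le Cr$. Where $r>1/\beta$, the firing probability is at most $e^{-\beta}\le\beta e^{-\beta}r$. Hence

$$\kappa_j\lesssim\gamma_jm_{j-1}+e^{-\beta}m_N.\tag{C.3}$$

Now let $y_i=m_i/(\gamma_1\cdots\gamma_i)$, with $y_0=a_e$, and let $Y=\max_{0\le i\le N}y_i$. Insert (C.3) in (C.2) and divide by $\gamma_1\cdots\gamma_i$. The resulting terms are bounded as follows.

- The term $\gamma_jm_{j-1}$ with $j=i$ contributes $y_{i-1}$.
- For $j>i$, it contributes $\gamma_{i+1}\cdots\gamma_j\,y_{j-1}\le e^{-\beta}Y$.
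- For $j<i$, it contributes at most $e^{2\beta(i-j)}e^{-3\beta(i-j)}y_{j-1}\le e^{-\beta}Y$.
- The term $e^{-\beta}m_N$ contributes at most $e^{-\beta}Y$.

Thus $y_i\lesssim y_{i-1}+e^{-\beta}Y+1/(nq_e)$. Iterating over $i$ gives

$$Y\lesssim a_e+e^{-\beta}Y+1/(nq_e).$$

For large $\beta$, the middle term is absorbed in the left side. The lemma follows because $b_e\le q_eY$. ∎

**Lemma C.2.** *For every $e\in\mathcal E$, we have $\mu(\mathcal O)\lesssim b_e+1/n$.*

*Proof.* Let $\mathcal A=\{\rho<r<2\rho\}$. By Proposition 4, lower semicontinuity and the compactness of $\mathcal O$, there is $\tau$ such that $\sum_{t\le\tau}P^t(z,\mathcal A)\ge c$ on $\mathcal O$. Each relay is silent with probability at least $1/2$, so $P_\beta\ge2^{-N}P$. The same bound therefore holds for $P_\beta$, with a smaller $c$. Integrating and using (C.1) gives $\mu(\mathcal O)\le C(\mu(\mathcal A)+1/n)$. Finally, $\mu(\mathcal A)\le b_e/\rho$. ∎

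**Lemma C.3.** *For every $e\in\mathcal E$, we have $q_ea_e\lesssim\mu(\mathcal O)+1/n$.*

*Proof.* We first show that, from any point with $r\le1/\beta$, the process reaches $\mathcal O$ within $Nd$ rounds with probability $\gtrsim q_e$.

We prescribe a sequence of rounds in each of which exactly one term fires. Before the last round, this term is either a probe, of size at most $Cr$, or a relay of size at most $\eta e^{-6\beta}$. The state thus stays within $C/\beta$ of $e$. In this region:

- All unprescribed terms are silent with probability at least $c$.
- The exponential factor of relay $i$ is at least $c\gamma_i$.
- If $\partial_jF_k(e)\ne0$ and $z_j$ moves by $\pm h$, the two resulting values of $F_k$ differ by at least $2ch$. So one of the two signs yields $|F_k|\ge ch$.

Relay 1 fires alone with probability $\gtrsim\gamma_1$. Suppose now that relay $i<N$ fires alone. By Assumption 2, the graph of $DF(e)$ contains a path

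$$k_i=j_0\to j_1\to\dots\to j_m=k_{i+1},\qquad1\le m<d.$$

With conditional probability at least $1/4$, the kick has modulus at least $\eta\delta_i/2$ and has a sign that gives $|F_{j_1}|\gtrsim\delta_i$.

Whenever $|F_{j_l}|\gtrsim\delta_i$, we have $\ell(s_{j_l})\le C\beta$. The probe of coordinate $j_l$ then fires with probability $\gtrsim1$ and has size $\gtrsim\delta_i$. One of its signs gives $|F_{j_{l+1}}|\gtrsim\delta_i$. So, with probability $\gtrsim1$, we arrive at a state where $|F_{k_{i+1}}|\gtrsim\delta_i$. By (1), relay $i+1$ then fires alone with probability $\gtrsim\gamma_{i+1}$.

Finally, since $\delta_N=1$, the kick of relay $N$ has modulus in $[2\rho,3\rho]$ with conditional probability $\rho/\eta$. It then lands in $\mathcal O$. Multiplying these probabilities proves the claim.

By (C.1), it follows that

$$q_e\,\mu(r\le1/\beta)\lesssim\mu(\mathcal O)+1/n.$$

We also have $a_e\le\mu(r\le1/\beta)+\beta b_e$. By Lemma C.1 and $q_e\le e^{-\beta}$, this gives $a_e\lesssim\mu(r\le1/\beta)+1/n$. Combining the two bounds proves the lemma. ∎

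**C.3. Proofs of the main results.**

*Proof of Theorem 2.* Let $\Theta=\mu(\mathcal O)+1/n$ and $q_*=\min_eq_e=e^{-\beta(N+W^*)}$. By Lemma C.3,

$$1=\mu(\mathcal O)+\sum_ea_e\lesssim\Theta/q_*,$$

so $\Theta\gtrsim q_*$.

Lemmas C.1 and C.2 give $\Theta\lesssim q_ea_e+1/n$ for every $e$. Since $W^*\le N$ and $n\ge e^{3N\beta}$, we have $1/n\le e^{-\beta}q_*$. The term $1/n$ is therefore absorbed in the left side. Together with Lemma C.3, this yields $q_ea_e\approx\Theta$ for all $e$. Taking $e\in\mathcal E^*$ shows that $\Theta\lesssim q_*$. Consequently,

$$a_e\approx q_*/q_e=e^{-\beta(W^*-W(e))},\qquad\mu\big(\operatorname{dist}(\cdot,\mathcal E)\big)\le C\mu(\mathcal O)+\sum_eb_e\lesssim q_*.$$

The sets $Q^{-1}(\mathcal U_e)$ and $\{|z-e|<\rho\}$ differ by a set at positive distance from $\mathcal E$. By Markov's inequality, this set has mass $\lesssim q_*\le e^{-\beta}q_*/q_e$. This proves (BG). The complement of $\bigcup_eQ^{-1}(\mathcal U_e)$ is also at positive distance from $\mathcal E$, which proves the last claim. ∎

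*Proof of Theorem 3.* We may assume that $\delta$ is small. Let $Z_j$ count the rounds of stage $j$ with $\operatorname{dist}(x_t,\mathcal E^*)\ge\delta$. Theorem 2 is uniform in the initial state and $\Delta\le N$, so

$$\mathbb E\,Z_j\le j^Ce^{(3N-\Delta)j}\quad\text{for large }j.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $Z_j\le j^{C+2}e^{(3N-\Delta)j}$ for all large $j$. If round $n$ belongs to stage $J\ge2$, then $n\ge e^{3N(J-1)}$. Summing over $j\le J$ and dividing by $n$ gives the result. ∎

*Proof of Theorem 4.* Let $f\colon\mathcal K\to[0,1]$ be continuous, equal to $1$ where $\operatorname{dist}(Q(z),\mathcal E^*)\le\delta/2$, and equal to $0$ where this distance is at least $\delta$. By Theorem 2, we can fix $\beta$ and $n_0$ such that

$$\frac1{n_0}\sum_{t<n_0}P_\beta^tf\ge1-\delta/2\quad\text{on }\mathcal K.$$

For $\varepsilon\le1$, the cube $\mathcal K$ remains invariant under the process with errors. The law of a step is jointly continuous in the state and the errors. So, for small $\varepsilon$, each of the continuous functions $f_t=P_\beta^tf$, $t<n_0$, satisfies

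$$\big|\mathbb E[f_t(z_{n+1})\mid\text{past}]-P_\beta f_t(z_n)\big|\le\delta/(2n_0).$$

By telescoping, the expected average of $f$ over any block of $n_0$ rounds is at least $1-\delta$. ∎

## D Game-theoretic calculations

*Proof of Proposition 1.* (a) The perturbation replaces $F$ by $F+\theta$ and leaves $DF$ unchanged. Along $z=-t(1,\dots,1)$ with $t\to\infty$, we have $DQ\to0$, and hence $DF\to-\lambda I$. So no leading principal minor vanishes identically.

Let $\mathcal Z$ be the union of the zero sets of these minors and of those entries $\partial_jF_k$ that do not vanish identically. By analyticity, $\mathcal Z$ is null. Since $F$ is locally Lipschitz, $F(\mathcal Z)$ is null too. For $\theta\notin-F(\mathcal Z)$, no equilibrium lies in $\mathcal Z$, and both claims follow.

(b) Equilibria are uniformly bounded, and both degeneracies are closed conditions. So the exceptional set is closed. If $j$ and $k$ belong to different players, $\partial_jF_k(0)$ is a nonzero linear function of the payoffs. The graph in (a) is therefore strongly connected for almost every game. The perturbations in (a) span a linear subspace of the space of games, so Fubini's theorem completes the proof. ∎

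*Proof of Proposition 2.* (a) Since $z_{n+1}=(1-\eta\lambda)z_n+\eta(g(z_n)+U_n)$, the scores stay in a compact set determined by $z_0$ and the noise bound. Unbiasedness gives

$$\eta\sum_{t<n}\mathbb E\,F(z_t)=\mathbb E\,z_n-z_0=O(1).$$

The second claim follows from the continuity of $F$.

(b) Restrict all vectors to the coordinates of player $i$. Let $\mathbf e_\alpha$ be the basis vector of $\alpha$, or zero if $\alpha$ is the reference action. The function $D(z)=-\log Q_\alpha(z)\ge0$ has gradient $x-\mathbf e_\alpha$, and its Hessian form is at most $\|\cdot\|_\infty^2$. Starting from zero, we have $\|\lambda z_t\|_\infty\le7$, so $\|F+U\|_\infty\le14$. Hence

$$\mathbb E[D(z_{t+1})-D(z_t)]\le\eta\,\mathbb E\langle x_t-\mathbf e_\alpha,\,g_t-\lambda z_t\rangle+98\eta^2.$$

Here $\langle\mathbf e_\alpha-x_t,g_t\rangle$ is the regret in round $t$. The quantity $\langle\mathbf e_\alpha-x,z\rangle$ equals $\log x_\alpha$ plus the entropy of $x$, so it is at most $\log A$. Summing over $t$ and using $D(0)=\log A$ gives the bound. ∎

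*Proof of Corollary 1.* A logit equilibrium maximizes each player's payoff plus $\lambda$ times her entropy. It is therefore a $(\lambda\log A)$-Nash equilibrium.

We next recall why every regular Nash equilibrium $x^*$ of a game $u^*$ is approximated by logit equilibria of nearby games. Choose reference actions in the support of $x^*$. Let $G_{i\alpha}(x,u)$ be the payoff advantage of $\alpha$ over the reference action $\hat\alpha$. For $\alpha\ne\hat\alpha$, consider the equations

$$G_{i\alpha}=\lambda\log(x_{i\alpha}/x_{i\hat\alpha})\quad\text{if }x^*_{i\alpha}>0,\qquad x_{i\alpha}=x_{i\hat\alpha}\,e^{G_{i\alpha}/\lambda}\quad\text{if }x^*_{i\alpha}=0,$$

where the exponential is taken to be $0$ for $\lambda\le0$.

Since $G_{i\alpha}<0$ off the support, this system is smooth near $(x,\lambda,u)=(x^*,0,u^*)$. Its Jacobian in $x$ at that point is block triangular, and it is invertible by regularity. The implicit function theorem gives solutions $x(\lambda,u)\to x^*$. For $\lambda>0$, these are logit equilibria. Hence $\liminf W^*\ge W(x^*)$ as $(\lambda,u)\to(0^+,u^*)$.

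For (a), the exceptional set of pairs $(u,\lambda)$ is closed in $\{\lambda>0\}$. By Proposition 1 and Fubini's theorem, the assumptions hold for almost every game and almost every $\lambda$. By Harsanyi's theorem, we may also assume that all Nash equilibria are regular. Every limit point of the selected equilibria is then a Nash equilibrium, and the bound above shows that it maximizes welfare.

For (b), the perturbed game has an absolutely continuous law, so Proposition 1 applies almost surely. Its payoffs differ from the original ones by at most $\varepsilon$. Both remaining claims follow from the two approximation statements above. ∎
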